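# A Short Correctness Proof for the IB-MAP Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Shimony's IB-MAP algorithm finds a most probable independence-based partial assignment that explains the evidence in a belief network. We give a short, self-contained proof of its correctness, using one averaging identity and one loop invariant. The proof does not need to determine which assignments the search can reach, and it allows zero probabilities. The same invariant also covers the $\delta$-independence version of the algorithm.

## 1 INTRODUCTION

An explanation of observed facts should be probable, and it should be silent about matters that have no bearing on those facts. Independence-based (IB) assignments, proposed in [Shimony, 1991b], make the second demand precise for belief networks. In [Shimony, 1991a], the best-first search of [Shimony and Charniak, 1990] is adapted to find a most probable IB assignment. The main result there, theorem 7, states that this algorithm is correct.

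The proof of that result has several layers. It rests on a locality theorem and a product formula (theorems 1 and 2 there, stated without proof), on a support theorem (theorem 5), and on the general correctness theorem for admissible heuristic search. Its central ingredient is a reachability theorem (theorem 6, proved in outline): the search can generate every properly supported IB assignment that is maximal w.r.t. subsumption. The outline rebuilds such an assignment along an ordering of the nodes. Two pruning theorems (3 and 4) extend the comparison to assignments that are not properly supported.

We never rebuild a competing assignment. We only show that some *subset* of it is always on the agenda. This holds for every competitor, so the reachability theorem, the reduction to maximal competitors and both pruning theorems become unnecessary. The appeal to heuristic search theory becomes one line of inequalities. Locality and the product formula both follow from one identity, which we prove.

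These tools have precedents. The invariant is a set-inclusion analogue of the open-node lemma for A* [Hart *et al.*, 1968]. Subset invariants are used for the hitting-set searches that descend from [Reiter, 1987] (see, for example, [Rodler, 2020]), and [Poole, 1991] notes a related property of a queue of partial explanations. Conditioning on the parents and applying the chain rule is the method of the appendix of [Shimony, 1993a], which treats disjunctive assignments. Our contribution is the shorter route from these tools to the theorem.[^1]

The rest of this section fixes the definitions and states the algorithm. Section 2 contains the whole proof, and section 3 applies it to $\delta$-independence.

[^1]: Our comparison is with [Shimony, 1991a] and the later accounts in [Shimony, 1993a] and [Santos and Shimony, 1994]. We were unable to consult the full texts of [Shimony, 1991c] and [Shimony, 1993b].

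### 1.1 INDEPENDENCE-BASED ASSIGNMENTS

The network is a finite directed acyclic graph whose nodes are random variables with finite domains. The set of parents of $v$ is $\uparrow(v)$. An *assignment* is a set of (node, value) pairs with at most one pair per node, and it also denotes the corresponding event. Assignments are *consistent* if their union is an assignment. We write $\mathcal A_v$ and $\mathcal A_{\uparrow(v)}$ for the parts of $\mathcal A$ that concern $v$ and its parents. If $\mathcal A\subseteq\mathcal B$ (in Shimony's terms, $\mathcal A$ *subsumes* $\mathcal B$), then $P(\mathcal A)\ge P(\mathcal B)$.

A *row* of $v$ is an assignment of positive probability to exactly the parents of $v$. A root has one row, the empty one. We use only the defining property of belief networks [Pearl, 1988]: if $\mathcal R$ is a row of $v$, and $\mathcal Z$ assigns neither $v$ nor any descendant of $v$, then

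$$P(\mathcal A_v,\mathcal R,\mathcal Z)=P(\mathcal A_v\mid\mathcal R)\,P(\mathcal R,\mathcal Z).\tag{1}$$

**Definition 1** *The IB condition holds at a node $v$ assigned by $\mathcal A$ iff*

$$P(\mathcal A_v\mid\mathcal A_{\uparrow(v)},\mathcal Y)=P(\mathcal A_v\mid\mathcal A_{\uparrow(v)})$$

*for every assignment $\mathcal Y$ to some or all of the unassigned ancestors of $v$ with $P(\mathcal A_{\uparrow(v)},\mathcal Y)>0$. We call $\mathcal A$ an IB assignment iff the condition holds at every node it assigns.*[^2]

The evidence is an assignment $\mathcal E$. An assignment is *properly evidentially supported* if each of its nodes is an evidence node, or has a directed path to one through assigned nodes. For $\mathcal A\supseteq\mathcal E$ we have $P(\mathcal A\mid\mathcal E)=P(\mathcal A)/P(\mathcal E)$, so we may compare explanations by their prior probabilities.

[^2]: For distributions with zeros, one may prefer to read probabilities conditional on impossible parent values from the network's tables. In that case, count every complete assignment to the parents as a row. Theorem 2(a) then holds by definition, the extra rows add only zero terms in theorem 1, and nothing else changes.

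### 1.2 THE BEST-FIRST ALGORITHM

The algorithm relies on a local test, to which we give a name.

**Definition 2** *A node $v$ assigned by $\mathcal A$ is settled in $\mathcal A$ iff $P(\mathcal A_v\mid\mathcal R)$ has the same value for all rows $\mathcal R$ of $v$ consistent with $\mathcal A$. We denote that value by $p_v(\mathcal A)$, taking it to be 1 if there is no such row.*

Three facts are immediate from the definition:

- **(F1)** Whether $v$ is settled depends only on the values given to $v$ and its parents.
- **(F2)** A settled node stays settled in every larger assignment, since enlarging can only exclude rows.
- **(F3)** An assigned node whose parents are all assigned is settled.

An *IB hypercube* based on $w$ is an assignment to $w$ and some of its parents in which $w$ is settled. It is *maximal* (w.r.t. subsumption) if no proper subset of it is an IB hypercube based on $w$. A *fringe node* is an assigned node with an unassigned parent. The expansion $\tau(\mathcal A)$ is the set of all unions $\mathcal A\cup\mathcal H$, where $\mathcal H$ is a maximal IB hypercube that is consistent with $\mathcal A$ and based on a fringe node of $\mathcal A$. The evaluation function is

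$$H(\mathcal A)=\prod_{v\text{ settled in }\mathcal A}p_v(\mathcal A).\tag{2}$$

This is equation 6 of [Shimony, 1991a], where the factors are written $P(\mathcal A_v\mid\mathcal A_{\uparrow(v)})$. The two forms agree by theorem 1 below. The IB-MAP algorithm is:

1. Start with an agenda containing only $\mathcal E$.
2. Remove from the agenda an assignment $\mathcal A$ with the largest $H$, breaking ties arbitrarily.
3. If $\mathcal A$ is an IB assignment, return it and halt.
4. Add the members of $\tau(\mathcal A)$ other than $\mathcal A$ to the agenda, and repeat from step 2.

## 2 CORRECTNESS OF THE IB-MAP ALGORITHM

We first show on an example why it pays to follow subsets, and then give the formal argument.

### 2.1 THE IDEA

Take a two-parent version of Shimony's leaky OR node. The node $v$ has binary root parents $u_1,u_2$ with uniform priors. It is true with probability 0.9 if some parent is true, and with probability 0.1 otherwise. The evidence is $v=T$. The maximal IB hypercubes for this value set $u_1=T$, or $u_2=T$, or $u_1=u_2=F$.

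The assignment $\{v=T,u_1=T,u_2=F\}$ is IB and properly evidentially supported, yet no sequence of expansions produces it. A proof by reachability must therefore identify a class of reachable assignments, and then show that the others do not matter. For us it is enough that the search produces the subset $\{v=T,u_1=T\}$, which is automatically at least as probable. In general, a competitor tells us which hypercube to follow at each expansion: any one that it contains.

### 2.2 FORMAL PROOF

**Theorem 1** *Let $v$ be settled in $\mathcal A$, and let $\mathcal Z\supseteq\mathcal A_{\uparrow(v)}$ assign neither $v$ nor any descendant of $v$. Then $P(\mathcal A_v,\mathcal Z)=p_v(\mathcal A)\,P(\mathcal Z)$.*

Proof: Sum equation 1 over the rows $\mathcal R$ of $v$ consistent with $\mathcal Z$. Each of them is consistent with $\mathcal A$, so the factor $P(\mathcal A_v\mid\mathcal R)$ always equals $p_v(\mathcal A)$. Q.E.D.

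**Theorem 2** *For every assignment $\mathcal A$:*

*(a) The IB condition holds at an assigned node $v$ iff $v$ is settled.*

*(b) $P(\mathcal A)\le H(\mathcal A)$, with equality if $\mathcal A$ is an IB assignment.*

Proof: (a) If $v$ is settled, then by theorem 1 both sides of the equation in definition 1 equal $p_v(\mathcal A)$. Conversely, each row $\mathcal R$ consistent with $\mathcal A$ has the form $\mathcal A_{\uparrow(v)}\cup\mathcal Y$ with $\mathcal Y$ as in definition 1. The IB condition therefore gives $P(\mathcal A_v\mid\mathcal R)=P(\mathcal A_v\mid\mathcal A_{\uparrow(v)})$, which does not depend on $\mathcal R$.

(b) Build $\mathcal A$ from the empty assignment one node at a time, ancestors first. By theorem 1, adding a node $v$ that is settled in $\mathcal A$ multiplies the probability by $p_v(\mathcal A)$. Adding any other node cannot increase the probability. If $\mathcal A$ is IB, then by (a) there are no other nodes. Q.E.D.

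**Theorem 3** *The IB-MAP algorithm halts and returns an IB assignment $\mathcal A^*\supseteq\mathcal E$ that is properly evidentially supported. Moreover, $P(\mathcal A^*)\ge P(\mathcal B)$ for every IB assignment $\mathcal B\supseteq\mathcal E$.*

Proof: The search starts from $\mathcal E$, and an expansion adds only parents of an assigned node. Hence every assignment generated contains $\mathcal E$ and is properly evidentially supported.

Fix any IB assignment $\mathcal B\supseteq\mathcal E$. There is at least one, since an assignment to all the nodes is IB by (F3) and theorem 2(a). We claim:

$$\text{Whenever step 2 begins, the agenda contains a subset of }\mathcal B.\tag{3}$$

Initially $\mathcal E$ is such a subset. Suppose that a subset $\mathcal A\subseteq\mathcal B$ is removed and not returned. By theorem 2(a), it assigns a node $w$ that is settled in $\mathcal B$ but not in $\mathcal A$. By (F3), $w$ is a fringe node of $\mathcal A$. By (F1), $\mathcal B_w\cup\mathcal B_{\uparrow(w)}$ is an IB hypercube based on $w$. Let $\mathcal H$ be a smallest IB hypercube based on $w$ contained in it. Then $\mathcal H$ is maximal and $\mathcal A\cup\mathcal H\subseteq\mathcal B$, so $\mathcal A\cup\mathcal H\in\tau(\mathcal A)$. This union differs from $\mathcal A$, because $w$ is settled in it by (F2). Step 4 thus puts it on the agenda, which proves (3). In particular, step 2 never meets an empty agenda.

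There are finitely many assignments, so an endless run would remove some assignment infinitely often. Take a smallest such assignment. It must also be added infinitely often. But step 4 adds it only upon the removal of one of its proper subsets, and that happens only finitely often. Hence the algorithm halts and returns an IB assignment $\mathcal A^*$.

When $\mathcal A^*$ was selected, the agenda contained some $\mathcal C\subseteq\mathcal B$, by (3). Theorem 2(b) and the selection rule give

$$P(\mathcal A^*)=H(\mathcal A^*)\ge H(\mathcal C)\ge P(\mathcal C)\ge P(\mathcal B).$$

Q.E.D.

Theorem 3 contains theorem 7 of [Shimony, 1991a], which compares $\mathcal A^*$ with the properly evidentially supported competitors. The proof uses only one unsettled node $w$ of $\mathcal A$, and any one will do. It therefore also covers the economical variant that expands a single unsettled node at each step, however that node is chosen.

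## 3 THE δ-IB MAP ALGORITHM

Section 3 of [Shimony, 1991a] describes informally a version of the algorithm for approximate independence. The same invariant justifies it. For brevity, we assume in this section that the distribution is strictly positive.

Let $l_v(\mathcal A)$ and $u_v(\mathcal A)$ be the least and greatest values of $P(\mathcal A_v\mid\mathcal A_{\uparrow(v)},\mathcal Y)$, over complete assignments $\mathcal Y$ to the unassigned ancestors of $v$. For $0\le\delta\le1$, the assignment $\mathcal A$ is $\delta$-IB iff

$$l_v(\mathcal A)\ge(1-\delta)\,u_v(\mathcal A)\tag{4}$$

at each assigned node. By equation 1, $l_v$ and $u_v$ are the extremes of $P(\mathcal A_v\mid\mathcal R)$ over the rows consistent with $\mathcal A$. Thus (F1)–(F3) remain true when "settled" is replaced by condition 4.

Let $L$ and $U$ be the products of the $l_v$ and of the $u_v$ over all assigned nodes. The sum in the proof of theorem 1 always lies between $l_v(\mathcal A)P(\mathcal Z)$ and $u_v(\mathcal A)P(\mathcal Z)$. Building $\mathcal A$ ancestors first therefore gives Shimony's bounds, $L(\mathcal A)\le P(\mathcal A)\le U(\mathcal A)$.

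The modified algorithm defines hypercubes by condition 4 and selects by $U$. When it selects a $\delta$-IB assignment, it moves it to a set $F$ and goes on to the next selection. It stops when the agenda is empty, or when some $\mathcal A\in F$ has $L(\mathcal A)>U(\mathcal C)$ for every $\mathcal C$ on the agenda.

**Theorem 4** *The modified algorithm stops, and $F$ then contains an assignment of greatest probability among the $\delta$-IB assignments containing $\mathcal E$. All members of $F$ are properly evidentially supported.*

Proof: Support and termination follow as in theorem 3. Let $\mathcal B\supseteq\mathcal E$ be $\delta$-IB. The proof of (3), with condition 4 in place of "settled", shows that some $\mathcal C\subseteq\mathcal B$ is always on the agenda or in $F$. Consider the moment of stopping. If $\mathcal C\in F$, it is a member of $F$ with $P(\mathcal C)\ge P(\mathcal B)$. Otherwise, some $\mathcal A\in F$ has $P(\mathcal A)\ge L(\mathcal A)>U(\mathcal C)\ge P(\mathcal C)\ge P(\mathcal B)$. Q.E.D.

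## 4 FUTURE WORK

The invariant depends on the local test only through (F1)–(F3). It should thus carry over to the disjunctive assignments of [Shimony, 1993a], with refinement in the role of inclusion, although we have not checked the details. The argument gives no useful bound on running time. Finding classes of networks on which the agenda stays small is a separate problem.

## 5 SUMMARY

We proved the correctness of the IB-MAP algorithm directly from the definition of a belief network. Summing over the parents of one node shows that the IB condition is local, and that the evaluation function is an upper bound which is exact on IB assignments. The agenda always holds a subset of every competing explanation, so no competitor can be more probable than the first IB assignment selected. With upper and lower bounds in place of exact probabilities, the same reasoning handles $\delta$-independence.

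### References

[Hart *et al.*, 1968] P. E. Hart, N. J. Nilsson and B. Raphael. A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics*, 4(2):100–107, 1968.

[Pearl, 1988] J. Pearl. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann, 1988.

[Poole, 1991] D. Poole. Representing Bayesian networks within probabilistic Horn abduction. In *Uncertainty in AI*, 1991. arXiv:1303.5738.

[Reiter, 1987] R. Reiter. A theory of diagnosis from first principles. *Artificial Intelligence*, 32(1):57–95, 1987.

[Rodler, 2020] P. Rodler. DynamicHS: Streamlining Reiter's hitting-set tree for sequential diagnosis. arXiv:2012.11078, 2020.

[Santos and Shimony, 1994] E. Santos Jr. and S. E. Shimony. Belief updating by enumerating high-probability independence-based assignments. In *Uncertainty in AI*, 1994. arXiv:1302.6842.

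[Shimony, 1991a] S. E. Shimony. Algorithms for irrelevance-based partial MAPs. In *Uncertainty in AI*, 1991. arXiv:1303.5751.

[Shimony, 1991b] S. E. Shimony. Explanation, irrelevance, and statistical independence. In *Proceedings of AAAI*, pages 482–487, 1991.

[Shimony, 1991c] S. E. Shimony. *A Probabilistic Framework for Explanation*. Technical Report CS-91-57, Brown University, 1991.

[Shimony, 1993a] S. E. Shimony. Relevant explanations: Allowing disjunctive assignments. In *Uncertainty in AI*, 1993. arXiv:1303.1478.

[Shimony, 1993b] S. E. Shimony. The role of relevance in explanation I: Irrelevance as statistical independence. *International Journal of Approximate Reasoning*, 1993.

[Shimony and Charniak, 1990] S. E. Shimony and E. Charniak. A new algorithm for finding MAP assignments to belief networks. In *Uncertainty in AI*, 1990. arXiv:1304.1093.
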